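# Analysis of the Held-Karp Heuristic in the Half-Integral Case

Claude

*Autonomous unpublished manuscript*

## Abstract

For the symmetric Traveling Salesman Problem with triangle inequality, Wolsey and, by a different argument, Shmoys and Williamson showed that an optimal tour costs at most 3/2 times the Held-Karp value. We replace 3/2 by 1.49 for every instance whose Subtour LP has a half-integral optimal solution. The best bound we know of for this class is 1.49776, due to Klein and Taziki, so the saving below 3/2 grows by a factor of more than four. Our theorem does not improve the bound for instances that have no half-integral optimum.

The proof samples a 1-tree from a distribution perturbed by random perfect matchings. We estimate the parities of pairs of cuts by averaging signs, and we use these estimates to lower the cost of parity correction on every edge.

# Chapter 1. Introduction

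## 1.1 General Background

An instance of the Traveling Salesman Problem (TSP) consists of nodes $V=\{1,\dots,n\}$, $n\ge3$, and a cost $c_{ij}$ for each pair of nodes. We write $\mathcal{OPT}$ for the least cost of a tour. Throughout, costs are symmetric and non-negative and obey the triangle inequality. Any connected spanning multigraph with all degrees even can then be shortcut to a tour of no greater cost.

Christofides [3] and Serdyukov [18] obtain such a multigraph by adding a cheapest parity correction to a spanning tree. Wolsey [21] showed that the result costs at most $\frac32\mathcal W$, where $\mathcal W$ is the lower bound of Held and Karp [12]. Williamson's thesis [20], in joint work with Shmoys [19], derives the same inequality from a monotonicity property of $\mathcal W$ and conjectures that the true factor is $\frac43$. Karlin, Klein, and Oveis Gharan [15] lowered the general factor to $\frac32-10^{-36}$, and Gurvits, Klein, and Leake [10] to $\frac32-10^{-34}$.

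Half-integral solutions have received particular attention. The standard examples with ratio tending to $\frac43$ are half-integral, and a conjecture of Schalekamp, Williamson, and van Zuylen [17] would imply that the worst case always is. For this class, Karlin, Klein, and Oveis Gharan [14] proved a factor of 1.49993. Gupta, Lee, Li, Mucha, Newman, and Sarkar [9] improved it to 1.4983, and Klein and Taziki [16] to 1.49776. The factor $\frac43$ is known for some subclasses, including half-integral cycle cut instances [13] and square points [22].

## 1.2 The Held-Karp Heuristic

A *1-tree* is a spanning tree on $V-\{1\}$ together with two edges at node 1. Held and Karp bound $\mathcal{OPT}$ from below by optimally weighted 1-trees, and they showed [12] that their bound $\mathcal W$ is the value of the *Subtour LP*

$$
\begin{aligned}
\text{minimize}\quad & c(x)=\textstyle\sum_e c_ex_e\\
\text{subject to:}\quad & x(\delta(v))=2, && v\in V,\\
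& x(\delta(X))\ge2, && \emptyset\ne X\subsetneq V,\\
& x\ge0 .
\end{aligned}
\tag{1.1}
$$

Here $\delta(X)$ is the set of edges with exactly one end in $X$. A solution is *half-integral* if each $x_e$ is $0$, $\frac12$, or $1$. We prove the following.

**Theorem 1.2.1** *If $x$ is a half-integral feasible solution of (1.1), then $\mathcal{OPT}\le1.49\,c(x)$. In particular, if (1.1) has a half-integral optimal solution, then $\mathcal W\ge\frac{100}{149}\mathcal{OPT}$.*

Much of our framework comes from earlier work. The hierarchy of minimum cuts is from [14], as is the plan of lowering the parity correction on some edges and raising it on others. Perturbing the tree marginals by a random perfect matching is from [9]. So are the splitting of a node when the order is odd and the separate treatment of $K_5$. Related ideas appear in Haddadan and Newman [11].

Our gain has three sources.

1. We express the probability that two cuts are both even through three expected signs, each of which is a product. This gives useful bounds for every edge, in the matching or not.
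2. When the order is odd, we spread the necessary adjustment over many edges, so these bounds barely change.
3. We charge the increases more economically. A path of minimum cuts pays only for the worse of its two ends, and the other increases are distributed according to the local structure of the graph.

Section 2.1 describes the minimum cuts, Section 2.2 constructs the 1-tree, and Section 2.3 estimates parities. Section 2.4 builds the parity correction and proves the theorem.

# Chapter 2. The Half-Integral Case with Triangle Inequality

Fix a half-integral solution $x$, and let $G=(V,E)$ have $2x_e$ copies of each edge $e$. Then $G$ is 4-regular and 4-edge-connected, each of its cuts has an even number of edges, and $c(E)=2c(x)$. From now on, edges and cuts are those of $G$.

## 2.1 Structure of Solutions

Call a nonempty set $X\subseteq V-\{1\}$ *tight* if $|\delta(X)|=4$. Two tight sets *cross* if they meet and neither contains the other. A tight set is *critical* if no tight set crosses it. The critical sets form a laminar family, which contains $V-\{1\}$ and all its singletons.

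Let $S$ be critical with $|S|\ge2$. Its *children* are its maximal proper critical subsets, and $S$ is their *parent*. Form $H_S$ by contracting each child to a node and contracting $V-S$ to a node $o$. Let $K_S=H_S-o$. The edges of $K_S$ are the *inner* edges of $S$, and the four edges of $\delta(S)$ are its *external* edges. Each edge not at node 1 is an inner edge of exactly one critical set.

The next lemma is the cactus theorem of Dinitz, Karzanov, and Lomonosov [4], in the form used in [14].

**Lemma 2.1.1 ([4], [14])** *For each critical $S$ with $|S|\ge2$, one of the following holds.*

1. *$H_S$ is a cycle on at least three nodes with every edge doubled.*
2. *$H_S$ is a simple graph on at least five nodes, and each cut of $H_S$ with at least two nodes on both sides has at least six edges.*

*Every tight set is either critical or a union of consecutive children of a set of the first kind.*

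In the first case $S$ is a *cycle set*. Its children $C_1,\dots,C_k$ form a path, and consecutive children are joined by a *pair* of inner edges. The two *ends* of $S$ are the two-edge sets $\delta(S)\cap\delta(C_1)$ and $\delta(S)\cap\delta(C_k)$.

In the second case $S$ is a *degree set*, and its *order* $h$ is the number of nodes of $H_S$. The four children adjacent to $o$ are *boundary* children. Each has one external edge and three inner edges. The other children are *interior*.

We also divide the four edges at node 1 into two *root pairs*. If $V-\{1\}$ is a cycle set, we do this so that each root pair has one edge from each end. An edge in a pair or a root pair is a *pair edge*.

**Lemma 2.1.2** *Let $S$ be a cycle set that either equals $V-\{1\}$ or has a cycle set $P$ as its parent. Then the ends of $S$ can be written $\{a,f\}$ and $\{a',f'\}$, where $\{a,a'\}$ is a root pair or a pair of $P$, respectively, and $\{f,f'\}$ is another such pair or an end of $P$.*

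**Proof:** For $V-\{1\}$ this is how the root pairs were chosen. Otherwise $S$ is joined by two edges to each of its two neighbors in $H_P$. At least one of these neighbors, say $N$, is a child of $P$. Let $\{a,a'\}$ be the pair joining $S$ to $N$. If it were an end of $S$, say the end at $C_1$, then $C_1\cup N$ would be a tight set crossing $S$. So $a$ and $a'$ lie in different ends. ∎

For an inner edge $e$ of a degree set of order $h$, define

$$
\sigma_e=\begin{cases}
0 & \text{if } e \text{ joins two interior children},\\
1/2 & \text{if } e \text{ joins a boundary child to an interior child},\\
2/3,\ 1/2,\ 1/3 & \text{if } e \text{ joins two boundary children and } h=5,\ h=6,\ h\ge7,\text{ respectively.}
\end{cases}
$$

**Lemma 2.1.3** *In a degree set of order $h\ge7$, the boundary children induce a forest. In every degree set there are shares $s(u,e)\ge0$, for boundary children $u$ and inner edges $e$ at $u$, such that $\sum_e s(u,e)=1$ for each $u$ and $\sum_u s(u,e)\le\sigma_e$ for each $e$.*

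**Proof:** If $h=5$, take every share to be $\frac13$. If $h=6$, each boundary child is adjacent to the single interior child. It puts $\frac12$ on that edge and $\frac14$ on each of its other two inner edges.

Let $h\ge7$, and let the boundary children induce $m$ edges. Together with $o$ they form a set with $12-2m$ edges leaving it, so $m\le3$. A triangle of boundary children together with $o$ would have only four edges leaving it. Hence the boundary children induce a forest.

A child of degree at most one in this forest puts $\frac12$ on each of two edges to interior children. A child of degree three puts $\frac13$ on each of its inner edges, all of which lead to leaves of the forest. A child of degree two puts $\frac12$ on its edge to an interior child, $\frac13$ on an edge to a leaf of the forest, and $\frac16$ on its remaining inner edge. The only edge that can receive shares from both ends is the middle edge of a path on four nodes, and it receives $\frac16+\frac16$. ∎

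## 2.2 A Random 1-Tree

We use the following properties of maximum-entropy distributions on spanning trees. For points in the relative interior of the polytope, the distribution is a weighted uniform one [1], and such distributions are strongly Rayleigh [2]. Both listed properties survive limits, which covers the remaining points.

**Theorem 2.2.1 ([1], [2])** *For each point $z$ in the spanning tree polytope of a graph, there is a random spanning tree with edge marginals $z$ such that*

1. *distinct edges $e,f$ are both in the tree with probability at most $z_ez_f$, and*
2. *for each edge set $F$, the number of tree edges in $F$ is distributed as a sum of $|F|$ independent Bernoulli variables.*

If $F$ is a cut of the graph, the sum in part 2 is never zero. One of the Bernoulli variables is then identically 1.

We build $T$ from independent choices, one for each pair or root pair and one for each degree set. From each pair or root pair we take one of the two edges by a fair coin. For a degree set of order five, $K_S$ is complete on four nodes, and we take a uniformly random Hamiltonian path in it.

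For a degree set of order $h\ge6$, we first draw a set $M$ of edges of $H_S$.

- If $h$ is even, the vector with all entries $\frac14$ lies in the perfect matching polytope of $H_S$ by Edmonds' theorem [5]. Let $M$ be a random perfect matching with these marginals.
- If $h$ is odd, split $o$ into two nodes, give each two of the external edges, and join them by two new parallel edges. The new graph is 4-regular and has even order. It is also 4-edge-connected. Indeed, a cut separating the two new nodes either isolates one of them, or contains both new edges and an edge of the connected graph $K_S$; and all cuts have even size. Draw a perfect matching with marginals $\frac14$ and discard the new edges to obtain $M$.

In both cases $M$ covers each child exactly once and contains each edge with probability $\frac14$. For even $h$ it has one external edge. For odd $h$ it has zero or two, each with probability $\frac12$.

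For a child $u$, put

$$
\varepsilon_u=\begin{cases}
\ \ 1/18 & \text{if } h \text{ is odd, } u \text{ is a boundary child, and its external edge is in } M,\\
-1/36 & \text{if } h \text{ is odd, } u \text{ is a boundary child, and } M \text{ has no external edge},\\
\ \ 0 & \text{otherwise.}
\end{cases}
$$

Then $\mathbb E\,\varepsilon_u=0$ and $\mathbb E\,\varepsilon_u^2\le\frac1{864}$. Write $M_e$ for the indicator of $e\in M$. For an inner edge $e=uv$, set

$$
z_e=\tfrac13+\tfrac23M_e+\varepsilon_u+\varepsilon_v. \tag{2.1}
$$

**Lemma 2.2.2** *For every outcome of $M$, the vector $z$ lies in the spanning tree polytope of $K_S$. Moreover, $\mathbb E\,z_e=\frac12$.*

**Proof:** Clearly $z\ge0$ and $\mathbb E\,z_e=\frac12$. Let $z^0_e=\frac13+\frac23M_e$ on all edges of $H_S$. Every child has $z^0$-degree 2. So for a set $W$ of children, the edges $E(W)$ inside $W$ satisfy
$$z^0(E(W))=|W|-\tfrac12z^0(\delta(W)).$$
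Let $t$ be the number of external edges of $M$ at $W$.

If $W$ contains all the children, then $z^0(E(W))=|W|-1+(1-t)/3$. The terms $\varepsilon_u$ add $-\frac13$, $0$, or $\frac13$ when $t=0$, $1$, or $2$. Hence $z(E(W))=|W|-1$.

If $W$ is a proper subset with at least two children, then $|\delta(W)|\ge6$, so $z^0(E(W))\le|W|-1-t/3$. The terms $\varepsilon_u$ add at most $t/6$. Thus $z$ satisfies Edmonds' description of the polytope [6]. ∎

Given $M$, we draw a spanning tree of $K_S$ from Theorem 2.2.1 with marginals $z$.

Let $T$ be the union of all the chosen edges. It contains a spanning tree of every $K_S$ and two edges at node 1, so it is a 1-tree. Every edge of $G$ lies in $T$ with probability $\frac12$.

For an edge set $F$, let $\chi(F)=(-1)^{|T\cap F|}$. Because all marginals are $\frac12$, any two edges satisfy

$$
\mathbb E\,\chi(\{e,f\})=4\Pr[e,f\in T]-1. \tag{2.2}
$$

**Lemma 2.2.3** *Let $b,b'$ be inner edges of a degree set that meet at a child $u$. Then $\Pr[b,b'\in T]\le\frac14-\frac1{216}$. If $u$ is interior, the bound improves to $\frac14-\frac7{864}$. If $h=5$, the probability is $\frac16$.*

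*Consequently, $\mathbb E\,\chi(\{f,g\})\le0$ for any two edges $f,g$ in the cut of a critical set.*

**Proof:** For $h=5$, two of the twelve Hamiltonian paths contain both edges.

Otherwise write $b=uv$ and $b'=uw$. By Theorem 2.2.1 the probability is at most $\mathbb E\,z_bz_{b'}$. Since $M_bM_{b'}=0$, equation (2.1) gives

$$
\mathbb E\,z_bz_{b'}=\tfrac14-\tfrac1{36}
+\tfrac23\,\mathbb E\big[M_b(\varepsilon_u+\varepsilon_w)+M_{b'}(\varepsilon_u+\varepsilon_v)\big]
+\mathbb E\,(\varepsilon_u+\varepsilon_v)(\varepsilon_u+\varepsilon_w).
$$

When $b$ or $b'$ is in $M$, we have $\varepsilon_u\le0$. So the third term is at most $\frac23\cdot2\cdot\frac14\cdot\frac1{18}=\frac1{54}$. By the Cauchy-Schwarz inequality, the last term is at most $\frac4{864}$, and it is at most $\frac1{864}$ if $u$ is interior. This gives the stated bounds.

Two edges in the cut of a critical set $S$ are chosen independently, or form a pair or root pair, or are inner edges of one degree set. In the last case they meet at the child containing $S$. The final claim now follows from (2.2). ∎

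## 2.3 Parities of Cuts

Call a set $X$ of nodes *even* or *odd* according to the parity of $|T\cap\delta(X)|$, and write $\chi_X=\chi(\delta(X))$. For two children $u,v$ of the same set,

$$
\Pr[u\text{ and }v\text{ are even}]=\tfrac14\big(1+\mathbb E\chi_u+\mathbb E\chi_v+\mathbb E\chi_u\chi_v\big). \tag{2.3}
$$

A sum of independent Bernoulli variables with means $p_1,\dots,p_k$ has expected sign $\prod_i(1-2p_i)$. We need four elementary bounds on this product.

**Lemma 2.3.1** *Let $p_1,\dots,p_k\in[0,1]$ have sum $s$, and let $\Pi=\prod_i(1-2p_i)$.*

1. *$\Pi\ge1-2s$.*
2. *If $k=2$, then $\Pi\le(1-s)^2$.*
3. *If $k=3$ and $s\le\frac32$, then $\Pi\le\max\{(1-2s/3)^3,\ (1-s)^2\}$.*
4. *If $s$ is at distance at least $d$ from every odd integer, where $0\le d\le k/2$, then $\Pi\ge-(1-2d/k)^k$.*

**Proof:** Part 1 says that the sum is odd with probability at most its mean. Part 2 is the inequality $ab\le(a+b)^2/4$.

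In part 3 we may assume $\Pi>0$. If all three factors are positive, apply the AM-GM inequality. If two are negative, say the first two, then $\Pi\le(p_1+p_2-1)^2\le(s-1)^2$.

In part 4 we may assume $\Pi<0$, so an odd number of the $p_i$ exceed $\frac12$. The numbers $q_i=\min(p_i,1-p_i)$ then sum to at least $d$. Apply AM-GM to $|\Pi|=\prod_i(1-2q_i)$. ∎

**Lemma 2.3.2** *An interior child $u$ of a degree set has $\mathbb E\chi_u\ge-0.0524$.*

**Proof:** Condition on $M$. The degree of $u$ in the tree is 1 plus three Bernoulli variables. Their means sum to $s=1+\sum_v\varepsilon_v$, where $v$ ranges over the neighbors of $u$.

If $M$ has an external edge, then $1\le s\le\frac{10}9$, and Lemma 2.3.1(3) gives $\mathbb E[\chi_u\mid M]\ge-\frac1{27}$. Otherwise $\frac89\le s\le1$, and the bound is $-(\frac{11}{27})^3$. The second case has probability at most $\frac12$, and $\frac12\big(\frac1{27}+(\frac{11}{27})^3\big)<0.0524$. ∎

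For an inner edge $e=uv$ of a degree set, let $p_e$ be the probability that the children $u$ and $v$ are both even.

**Lemma 2.3.3** *We have*

1. *$p_e\ge0.08$ if $u$ and $v$ are both interior;*
2. *$p_e\ge0.2369$ if exactly one of them is a boundary child;*
3. *$p_e\ge\frac14$ if both are boundary children and $h$ is 5 or even;*
4. *$p_e\ge0.2$ if both are boundary children and $h\ge7$ is odd.*

**Proof:** Let $N$ be the set of inner edges other than $e$ at $u$ or $v$. When $h\ge6$, let $\mu=z(N)$.

*Part 1.* Here $|N|=6$ and $\chi_u\chi_v=\chi(N)$. The terms $\varepsilon$ contribute between $-\frac16$ and $\frac29$ to $\mu$. Without them, $\mu$ would be $2$ if $e\in M$ and $\frac{10}3$ otherwise. So the distance from $\mu$ to the odd integers is at least $\frac79$ in the first case and at least $\frac16$ in the second. By Lemma 2.3.1(4),

$$
\mathbb E\chi(N)\ge-\tfrac14\big(\tfrac{20}{27}\big)^6-\tfrac34\big(\tfrac{17}{18}\big)^6\ge-0.575.
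$$

Now (2.3) and Lemma 2.3.2 give $p_e\ge\frac14(1-0.1048-0.575)\ge0.08$.

*Part 2.* Say $u$ is the boundary child. Its external edge lies in $T$ with probability $\frac12$, independently of the tree in $K_S$. Hence $p_e=\frac12\Pr[v\text{ is even}]\ge\frac14(1-0.0524)=0.2369$.

*Parts 3 and 4.* Let $f$ and $g$ be the external edges at $u$ and $v$. As in part 2, $\mathbb E\chi_u=\mathbb E\chi_v=0$, so

$$
p_e=\tfrac14\big(1+\mathbb E\chi(\{f,g\})\cdot\mathbb E\chi(N)\big).
$$

By Lemma 2.2.3, $-1\le\mathbb E\chi(\{f,g\})\le0$. It therefore suffices to prove $\mathbb E\chi(N)\le0$ in part 3 and $\mathbb E\chi(N)\le0.2$ in part 4.

For $h=5$, the path has one, two, or three edges in $N$, each with probability $\frac13$. So $\mathbb E\chi(N)=-\frac13$.

Let $h\ge6$, and write $\phi=\mathbb E[\chi(N)\mid M]$. The set $N$ is a cut of $K_S$ with four edges. Given $M$, the count $|T\cap N|$ is thus 1 plus three Bernoulli variables whose means sum to $\mu-1$. Lemma 2.3.1(1) gives

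$$\phi\le2\mu-3. \tag{2.4}$$

When $h$ is odd, Lemma 2.1.3 shows that at most two edges of $N$ lead to other boundary children. If also $f,g\notin M$, the terms $\varepsilon$ therefore contribute a value in $[-\frac16,-\frac19]$ to $\mu$ when $M$ has no external edge, and a value in $[0,\frac19]$ when it has two.

We distinguish three cases.

**(i) $e\in M$.** For even $h$ we have $\mu=\frac43$, so $\phi\le-\frac13$ by (2.4). For odd $h$ we get $\phi\le-\frac59$ if $M$ has no external edge, and $\phi\le-\frac19$ if it has two.

**(ii) Exactly one of $f,g$ is in $M$,** say $f$. Let $D_u,D_v\ge1$ be the degrees of $u$ and $v$ in the tree in $K_S$. Then $\chi(N)=(-1)^{D_u+D_v}$, so

$$\phi\le-\mathbb E[(-1)^{D_v}\mid M]+2\Pr[D_u\ne1\mid M].$$

The variable $D_v$ is 1 plus two Bernoul variables whose means have some sum $s$. By Lemma 2.3.1(2), the first term is at most $(1-s)^2$.

For even $h$, we have $s=\frac23$ and $D_u=1$ always, so $\phi\le\frac19$. For odd $h$, we have $\frac{13}{18}\le s\le\frac79$ and $\mathbb E[D_u\mid M]\le1+\frac29$. Thus $\phi\le(\frac5{18})^2+\frac49<0.53$.

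**(iii) All other outcomes.** If $f,g\in M$, then $\mu=\frac{14}9$ and $\phi\le\frac19$ by (2.4). Otherwise $N$ contains two edges of $M$. Then $\mu=\frac83$ for even $h$, and $\frac52\le\mu\le\frac{25}9$ for odd $h$. Replace each of the three Bernoulli means $p_i$ by $1-p_i$. This writes $\phi$ as a product of the kind in Lemma 2.3.1, with sum $4-\mu$. Part 3 of that lemma gives $\phi\le\frac19$ for even $h$ and $\phi\le\frac14$ for odd $h$.

For even $h$, the three cases have probabilities $\frac14,\frac12,\frac14$. Hence $\mathbb E\chi(N)\le-\frac1{12}+\frac34\cdot\frac19=0$.

For odd $h$, let $q=\Pr[f,g\in M]$. The three cases have probabilities $\frac14$, $\frac12-2q$, and $\frac14+2q$. The event that $M$ has two external edges, neither of which is $f$ or $g$, also has probability $q$. So the weaker bound in case (i) is needed with probability at most $q$, and

$$
\mathbb E\chi(N)\le-\tfrac5{36}+\tfrac49q+0.53\big(\tfrac12-2q\big)+\tfrac14\big(\tfrac14+2q\big)<0.19. \qquad∎
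$$

We turn to cycle sets. Call an end *good* if exactly one of its edges is in $T$, and *bad* otherwise. Call a cycle set *balanced* if both its ends are good. A cycle set is even exactly when its ends are both good or both bad.

**Lemma 2.3.4** *Every cycle set $S$ is balanced with probability at least $\frac14$. Suppose in addition that $S$ is a child of a degree set of order $h$.*

1. *If $S$ is a boundary child, both ends are bad with probability at most $\frac{53}{216}$. For $h=5$ this probability is $\frac16$.*
2. *If $S$ is interior, both ends are bad with probability at most $\frac12\Pr[S\text{ is even}]$.*

**Proof:** First let $S$ be as in Lemma 2.1.2. It is balanced exactly when one of $f,f'$ is in $T$ and the coin of $\{a,a'\}$ selects the edge in the other end. The first event has probability at least $\frac12$ by Lemma 2.2.3, and the coin is independent of it.

Next let $S$ be a boundary child, with ends $\{f,a\}$ and $\{b,b'\}$, where $f$ is the external edge of the parent. Put $q=\Pr[b,b'\in T]$. The end $\{b,b'\}$ is bad with probability $2q$. Given the inner tree of the parent, the other end is bad with probability $\frac12$. So both ends are bad with probability $q$, and both are good with probability $\frac12-q$. Now apply Lemma 2.2.3.

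Finally let $S$ be interior, and let $\alpha,\alpha'$ be the expected signs of its ends. By (2.2) and Lemma 2.2.3, $\alpha+\alpha'\le-\frac7{108}$. Both ends are good with probability $\frac14(1-\alpha-\alpha'+\mathbb E\chi_S)$, which exceeds $\frac14$ by Lemma 2.3.2. Both are bad with probability $\frac14(1+\alpha+\alpha'+\mathbb E\chi_S)$, which is smaller. ∎

## 2.4 The Cost of Parity Correction

We use the following consequence of the description of the join polyhedron.

**Theorem 2.4.1 (Edmonds, Johnson [7])** *Suppose $y\ge0$ and $y(\delta(X))\ge1$ whenever $|T\cap\delta(X)|$ is odd. Then there is an edge set $J$ with $c(J)\le c(y)$ such that all degrees in the multigraph $T+J$ are even.*

The choice $y_e=\frac14$ gives the factor $\frac32$. We use instead

$$
y_e=\tfrac14+\tfrac1{12}(\iota_e-\rho_e), \tag{2.5}
$$

where the *reduction* $\rho_e$ and the *increase* $\iota_e$ depend on $T$. We will show that $\mathbb E[\rho_e-\iota_e]\ge0.06$ for every edge.

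**Reductions.**

- A root pair edge has $\rho_e=\frac14$.
- An inner edge of a cycle set $S$ has $\rho_e=1/(4\Pr[S\text{ is balanced}])$ when $S$ is balanced, and $\rho_e=0$ otherwise.
- For an inner edge $e$ of a degree set, let $m_e=0.06+\sigma_e/8$ and $\theta_e=m_e/p_e$. Put $\rho_e=\theta_e$ when both children that $e$ joins are even, and $\rho_e=0$ otherwise.

Thus $\mathbb E\rho_e=\frac14$ for pair edges, and $\mathbb E\rho_e=m_e\le0.144$ for all other edges.

Lemma 2.3.3 gives $\theta_e\le0.75$ when $e$ joins two interior children. When $e$ meets a boundary child, it gives

$$
\theta_e\le0.518\quad(h\ge6),\qquad\qquad \theta_e\le0.574\quad(h=5). \tag{2.6}
$$

For $h\ge6$ the largest of the ratios involved is $0.1225/0.2369$. Together with Lemma 2.3.4, this shows that $0\le\rho_e\le1$ for every edge.

**Increases.**

- A root pair edge has $\iota_e=0$.
- For an inner edge $e$ of a cycle set, $\iota_e$ is half the largest value of $\rho(\Lambda)$ over the bad ends $\Lambda$ of that set. It is zero if there is no bad end.
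- For an inner edge $e$ of a degree set, $\iota_e=\sum_u s(u,e)\,\rho_{f(u)}$. The sum is over the odd boundary children $u$ at $e$, and $f(u)$ is the external edge at $u$.

**Lemma 2.4.2** *For every outcome of $T$, the vector $y$ satisfies the hypothesis of Theorem 2.4.1.*

**Proof:** Each $y_e$ is at least $\frac16$, which settles all cuts with six or more edges. It remains to show that $\iota(\delta(X))\ge\rho(\delta(X))$ for every odd tight set $X$. The set $V-\{1\}$ is always even, so by Lemma 2.1.1 there are two cases.

Suppose $X$ is a child of a degree set. Since $X$ is odd, the inner edges of the parent at $X$ are not reduced. If $X$ is a boundary child, their increases sum to at least the reduction of its external edge.

Otherwise $X$ is a union of some, but not all, consecutive children of a cycle set $S$. A cut consisting of two pairs is even. So $\delta(X)$ consists of one pair and one end $\Lambda$, and $\Lambda$ is bad. Then $S$ is not balanced, so the pair is not reduced. Its two increases sum to at least $\rho(\Lambda)$. ∎

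The next two proofs use the following independence property. The reduction of an inner edge of a set $P$ depends only on $T\cap\delta(P)$ and, when $P$ is a degree set, on the tree in $K_P$. Two facts follow.

- The reduction of a pair edge is independent of the coin of any pair of the same cycle set. Root pair reductions are constant.
- If $f\in\delta(S)$ for a critical set $S$, then $\rho_f$ and the event $f\in T$ are jointly independent of the choices made for the inner edges of $S$.

**Lemma 2.4.3** *Each inner edge $e$ of a degree set has $\mathbb E[\rho_e-\iota_e]\ge0.06$.*

**Proof:** Let $u$ be a boundary child with external edge $f$. We claim that $\mathbb E[\rho_f\mathbf 1_{u\text{ odd}}]\le\frac18$.

If $f$ is a pair edge, its coin is independent of $\rho_f$ and of the inner tree. The expectation is then $\frac12\cdot\frac14$.

Otherwise let $D\in\{1,2,3\}$ be the degree of $u$ in the inner tree. Since $\mathbb ED=\frac32$, we have $\Pr[D=2]\le\frac12$. For $h=5$ equality holds. For $h\ge6$ and given $M$, the variable $D$ is 1 plus two Bernoulli variables whose means have sum $s\le1$. So $\Pr[D=2\mid M]\ge s-s^2/2\ge s/2$. As $\mathbb Es=\frac12$, we get $\Pr[D=2]\ge\frac14$.

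Each parity of $D$ therefore has probability at most $\frac34$. By independence, the expectation is at most $\frac34\cdot0.144<\frac18$.

Lemma 2.1.3 now gives $\mathbb E\iota_e\le\sigma_e/8=m_e-0.06$. ∎

**Lemma 2.4.4** *Each pair edge $e$ has $\mathbb E[\rho_e-\iota_e]\ge0.06$.*

**Proof:** Since $\mathbb E\rho_e=\frac14$, we must show that $\mathbb E\iota_e\le0.19$. This is clear for root pairs. Let $e$ be an inner edge of a cycle set $S$, and let $B$ be the event that both ends of $S$ are bad.

*Case 1: $S$ is as in Lemma 2.1.2.* Write $\Lambda=\{a,f\}$ and $\Lambda'=\{a',f'\}$, and note that $\rho_a=\rho_{a'}$. Whenever $\rho_a>0$, exactly one of $f,f'$ is in $T$, because $\{f,f'\}$ is a pair, a root pair, or an end of the balanced parent. The two ends of $S$ are then bad together or good together. Hence

$$
2\iota_e\le(\rho_a+\rho_f)\mathbf 1_{\Lambda\text{ bad}}+\rho_{f'}\mathbf 1_{\Lambda'\text{ bad}}.
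$$

The coin of $\{a,a'\}$ is independent of these three reductions and of $T\cap\{f,f'\}$. It makes each end bad with probability $\frac12$. So $\mathbb E\iota_e\le\frac12\cdot3\cdot\frac18=0.1875$.

*Case 2: $S$ is a boundary child of a degree set.* Let its ends be $\Lambda=\{f,a\}$ and $\{b,b'\}$, where $f$ is the external edge of the parent. The edges $a,b,b'$ are reduced only when $S$ is even, and then an end is bad only if $B$ holds. With $\theta$ denoting the bound in (2.6),

$$
2\iota_e\le\rho_f\mathbf 1_{\Lambda\text{ bad}}+2\theta\,\mathbf 1_B .
$$

The event $a\in T$ has probability $\frac12$ and is independent of $\rho_f$ and $T\cap\{f\}$. So the first term has expectation at most $\frac18$. By Lemma 2.3.4(1),

$$
\mathbb E\iota_e\le\tfrac1{16}+\max\Big\{0.518\cdot\tfrac{53}{216},\ 0.574\cdot\tfrac16\Big\}<0.1897 .
$$

*Case 3: $S$ is an interior child of a degree set.* As in Case 2, an edge of $\delta(S)$ is reduced only when $S$ is even. So $2\iota_e\le\sum_{b\in\delta(S)}\rho_b\mathbf 1_B$.

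If $b$ leads to an interior child, its term has expectation at most $m_b=0.06$. If $b$ leads to a boundary child $v$, then $v$ is even with probability $\frac12$ given the inner tree of the parent. By Lemma 2.3.4(2),

$$
\mathbb E[\rho_b\mathbf 1_B]=\tfrac12\theta_b\Pr[B]\le\tfrac14\theta_b\Pr[S\text{ is even}]=\tfrac12m_b=0.06125 .
$$

Thus $\mathbb E\iota_e\le0.1225$. ∎

We can now prove the main theorem.

**Proof of Theorem 1.2.1:** For each outcome of $T$, Lemma 2.4.2 and Theorem 2.4.1 give a connected spanning multigraph with even degrees and cost at most $c(T)+c(y)$. Therefore

$$
\begin{aligned}
\mathcal{OPT}&\le\mathbb E\,c(T)+\mathbb E\,c(y) && (2.7)\\
&\le\tfrac12c(E)+\Big(\tfrac14-\tfrac{0.06}{12}\Big)c(E) && (2.8)\\
&=1.49\,c(x). && (2.9)
\end{aligned}
$$

Inequality (2.7) follows by shortcutting and averaging. Inequality (2.8) uses the marginals of $T$, equation (2.5), and Lemmas 2.4.3 and 2.4.4. Equation (2.9) holds because $c(E)=2c(x)$. ∎

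# Chapter 3. Conclusions and Open Problems

We have shown that the Held-Karp value is at least $\frac{100}{149}\mathcal{OPT}$ whenever the Subtour LP has a half-integral optimum. Our estimates hold edge by edge, and the proof never uses the optimality of $x$.

The factor 1.49 is still far from the conjectured $\frac43$. The tightest steps in the analysis concern cycle sets, in Cases 1 and 2 of Lemma 2.4.4. Our choices at different levels of the hierarchy are independent. Can they be correlated so that cycle sets are balanced more often?

Half-integrality matters in two places. It makes every cut of $x$ that is not minimum have value at least 3, and it gives each minimum cut of $G$ exactly four edges. The first fact makes room both for the perturbation (2.1) and for the reductions in (2.5). Is there a comparable perturbation for an arbitrary solution of the Subtour LP?
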